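# Phantom Jams of Rational Autonomous Vehicles: Sharp Density Thresholds in a Continuum Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether error-free autonomous vehicles (AVs) can create a jam out of exactly uniform traffic. The model is the ring-road mean field game of Huang, Di, Du and Chen, whose uniform flows are linearly stable at every density. Discontinuous Nash equilibria are allowed. Among equilibria that never exceed the jam density, a uniform start can produce a jam if and only if its density is above $1/\sqrt2$ of the jam density. Below this mean density, all such equilibria relax exponentially in a time-integrated mean square sense. Above it, a single backward-moving jam can form and persist while every AV pays less than in uniform flow. We compute the worst throughput of these equilibria exactly. If the jam density may be exceeded, the threshold falls to $1/3$.

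## I. Introduction

Phantom jams appear without a bottleneck and are usually blamed on human errors and delays. Autonomous vehicles (AVs) are expected to remove them, and ring-road experiments support this hope [3].

Huang, Di, Du and Chen [1], [2] model AVs as rational players of a mean field game (MFG). By a computer-assisted argument, [1] finds that pure AV traffic is linearly stable at every density. Its definition of stability, however, concerns *every* solution of the nonlinear game. In a game, a jam may need no disturbance at all: it could arise because everyone expects it. This leads to our question. Can AVs that start from exactly uniform traffic drive themselves into a jam, and at which densities?

Existing theory does not decide this. The Lasry–Lions monotonicity condition [4] underlies existence and uniqueness results for first-order non-separable games [5], but this game violates it. Small-data methods such as [6] do not exclude distant equilibria. Multiple equilibria are known in other non-monotone games [7], [8]. The closest examples are the discontinuous stationary solutions of [9] and the traveling waves of [10]. Those concern other costs and do not connect a prescribed uniform initial density to a prescribed terminal cost.

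This paper answers the question with an explicit threshold. Densities are measured in units of the jam density.

- For each uniform density, we find the exact level that the peak of a phantom jam must exceed. This level is finite above density $1/3$, and it is below the jam density above $1/\sqrt2$.
- The same level decides nonlinear stability in the sense of [1], taken in the Wiener norm.
- From a uniform start, uniform flow is the most expensive equilibrium for the AVs. Cheaper equilibria that respect the jam density can lose up to about 34% of the throughput.

Our stability proof applies the Lasry–Lions computation at a single state. Our construction of jams uses convex integration by pyramids, a standard tool for differential inclusions [11]–[13]. The two are linked by the sign of a determinant, as in Šverák's work [14]. The contribution is that, for this game, they meet with no gap.

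Section II recalls the model and Section III states the results. Section IV proves stability, Section V constructs the jams, and Section VI evaluates their cost and throughput.

## II. Preliminaries

### A. Mean Field Game

We scale the free flow speed and the jam density to $1$. The road is a ring of length $L$, and $\iint$ denotes integration over the ring and over $0<t<T$. The cost function of [1] is
$$f(u,\rho)=\tfrac12u^2-u+u\rho .$$
The density $\rho$, speed $u$ and optimal cost $V$ satisfy
$$\begin{cases}\rho_t+(\rho u)_x=0,\\ V_t+uV_x+f(u,\rho)=0,\\ u=\max\{0,\min\{1,\,1-\rho-V_x\}\},\end{cases}\tag{1}$$
with $\rho(\cdot,0)=\rho_0$ and $V(\cdot,T)=0$. Where the speed cut-off is inactive, the last two equations read
$$V_x=1-\rho-u,\qquad V_t=\tfrac12u^2.\tag{2}$$
For $0<\bar\rho<1$, the uniform flow has density $\bar\rho$, speed $\bar u=1-\bar\rho$ and $V=\frac12\bar u^2(t-T)$.

### B. Equilibria with Shocks

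**Definition II.1.** A *flow* is a pair $(\mu,v)$ of bounded measurable functions with $\mu\ge0$ and $0\le v\le1$, solving $\mu_t+(\mu v)_x=0$, $\mu(\cdot,0)=\rho_0$ in distributions. A flow $(\rho,u)$ is an *equilibrium* if
$$\iint\rho f(u,\rho)\le\iint\mu f(v,\rho)$$
for every flow $(\mu,v)$ with the same initial density. A *Lipschitz solution* is a flow $(\rho,u)$ together with a Lipschitz function $V$ such that $V(\cdot,T)=0$ and the last two equations of (1) hold almost everywhere.

We identify flows whose densities and fluxes agree almost everywhere. The density of a flow is weakly continuous in time, so it is defined at every $t$.

Our uniqueness results cover all equilibria. Our examples are Lipschitz solutions with $\inf\rho>0$, and these are optimal car by car. To assign a cost to a path running along a discontinuity, we follow [15] and use
$$\hat\rho(x,t)=\limsup_{\epsilon\to0}\frac1{2\epsilon}\int_{x-\epsilon}^{x+\epsilon}\rho(y,t)\,dy .$$

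**Proposition II.1.** *Every Lipschitz solution is an equilibrium. Every Lipschitz path $\gamma$ with $0\le\dot\gamma\le1$ satisfies*
$$\int_0^Tf\big(\dot\gamma,\hat\rho(\gamma,t)\big)\,dt\ge V(\gamma(0),0).$$
*If $\inf\rho>0$, the path of almost every car in the solution attains equality.*

The proof is in the Appendix.

## III. Problem Formulation and Main Results

The game does not itself impose $\rho\le1$. We therefore sort its equilibria by a *cap* $R$, meaning that $\rho\le R$ almost everywhere. The cap only selects equilibria and does not restrict deviations. The physical choice is $R=1$.

We use the stability notion of [1] with the Wiener norm $\|\phi\|=\sum_k|\hat\phi_k|$, which dominates the maximum norm.

**Definition III.1.** The uniform flow is *stable under the cap $R$* if for each $\varepsilon>0$ there is $\delta>0$ such that, for all $T>0$, all equilibria with $\rho\le R$ and $\|\rho_0-\bar\rho\|\le\delta$ satisfy
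$$\operatorname*{ess\,sup}_{0<t<T}\big(\|\rho(\cdot,t)-\bar\rho\|+\|u(\cdot,t)-\bar u\|\big)\le\varepsilon .$$

Define the *critical peak density*
$$R_*(\bar\rho)=\begin{cases}\infty,&0<\bar\rho\le\frac13,\\[2pt] \dfrac{\bar\rho(1+\bar\rho)}{3\bar\rho-1},&\frac13<\bar\rho\le\frac35,\\[6pt] 1-\bar\rho+\sqrt{1-\bar\rho^2},&\frac35\le\bar\rho\le\frac45,\\[2pt] \bar\rho,&\frac45\le\bar\rho<1.\end{cases}$$
It is continuous and strictly decreasing on $(\frac13,\frac45]$, and $R_*(1/\sqrt2)=1$.

**Theorem III.1.** *Let $L>0$, $0<\bar\rho<1$ and $\bar\rho<R<\infty$. Consider equilibria with $\rho\le R$.*

*(a) Let $\rho_0\equiv\bar\rho$ and $T>0$. If $R\le R_*(\bar\rho)$, the uniform flow is the only equilibrium. If $R>R_*(\bar\rho)$, there are uncountably many Lipschitz solutions with $\inf\rho>0$.*

*(b) The uniform flow is stable under the cap $R$ if and only if $R<R_*(\bar\rho)$. In that case the equilibrium exists and is unique for all $T$ whenever $\|\rho_0-\bar\rho\|$ is small enough.*

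*(c) If $R<R_*(\bar\rho)$, there is $C=C(\bar\rho,R)$ such that every equilibrium with mean density $\bar\rho$ satisfies, for $0\le t_0\le T$,*
$$\int_{t_0}^T\!\!\int_0^L\big[(\rho-\bar\rho)^2+\rho(u-\bar u)^2\big]dx\,dt\le CLe^{-t_0/(CL)}\int_0^L(\rho_0-\bar\rho)^2dx .$$

**Corollary III.2.** *The uniform flow is stable*

- *with no cap if and only if $\bar\rho<1/3$;*
- *under the physical cap $R=1$ if and only if $\bar\rho<1/\sqrt2$;*
- *under some cap $R>\bar\rho$ if and only if $\bar\rho<4/5$.*

Only the last number is visible to linear analysis: it is where the linearized system changes from elliptic to hyperbolic. The next result shows that the jams can be macroscopic and do not depend on a perfectly uniform start.

**Theorem III.3.** *Let $R_*(\bar\rho)<R<\infty$. There are numbers $0<\rho_1<\bar\rho<\rho_2<R$, $s<0$ and $C,\delta>0$, depending only on $\bar\rho$ and $R$, with the following property. Suppose that $T>2CL$, that $\rho_0$ has mean $\bar\rho$, and that $\|\rho_0-\bar\rho\|_{L^\infty}\le\delta$. Then some Lipschitz solution with $\inf\rho>0$ and $\rho\le R$ is an exact traveling wave of speed $s$ for $CL<t<T-CL$. Its density is then $\rho_2$ on one arc of the ring and $\rho_1$ on the rest.*

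The *total cost* of an equilibrium is $\iint\rho f(u,\rho)$, and its *throughput* is $(LT)^{-1}\iint\rho u$.

**Theorem III.4.** *Let $\rho_0\equiv\bar\rho$ and $L,T>0$.*

*(a) Every non-uniform equilibrium has strictly lower total cost than the uniform flow.*

*(b) If $1/\sqrt2<\bar\rho<1$, the infimum of the throughput over equilibria with $\rho\le1$ is*
$$q_*=\bar\rho\bar u-(2-\sqrt2)(2\bar\rho-\sqrt2)\,\bar u .$$
*Each value in $(q_*,\bar\rho\bar u)$ is attained by a Lipschitz solution with $\inf\rho>0$ and $\rho\le1$ whose cost $V(x,0)$ is strictly below the uniform-flow cost for every $x$.*

The relative loss $1-q_*/(\bar\rho\bar u)$ is about 13.6% at $\bar\rho=0.8$. It tends to $6-4\sqrt2\approx34.3\%$ as $\bar\rho\to1$.

## IV. Light Traffic: Nonlinear Stability Analysis

### A. A Comparison Inequality

**Lemma IV.1.** *Let $(\rho,u)$ be an equilibrium and $(\mu,v)$ a flow with the same initial density. Set $u=v$ where $\rho=0$. Then*
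$$\iint\Big[(\rho+u-1)(\rho u-\mu v)-\tfrac12u^2(\rho-\mu)\Big]\le0.\tag{3}$$

*Proof.* For $0<\epsilon<1$, define a flow by $\rho_\epsilon=(1-\epsilon)\rho+\epsilon\mu$ and $\rho_\epsilon u_\epsilon=(1-\epsilon)\rho u+\epsilon\mu v$. Then
$$\partial_\epsilon\big[\rho_\epsilon f(u_\epsilon,\rho)\big]=(\rho+u_\epsilon-1)(\mu v-\rho u)-\tfrac12u_\epsilon^2(\mu-\rho).$$
This is uniformly bounded, and $u_\epsilon\to u$ as $\epsilon\to0$ wherever $\rho+\mu>0$. The cost is minimal at $\epsilon=0$, so dominated convergence gives (3). ∎

Given a reference state $(a,b)$, put $r=\rho-a$, $w=u-b$ and
$$\begin{aligned}Q(\rho,u;a,b)&=(r+w)(\rho u-ab)-\tfrac12(u^2-b^2)r\\&=\tfrac12(\rho+a)w^2+\rho rw+br^2 .\end{aligned}\tag{4}$$
Suppose that $(\mu,v,V)$ is a Lipschitz solution satisfying (2). Testing both continuity equations with $V$ gives
$$\iint\big[\tfrac12v^2(\rho-\mu)+(1-\mu-v)(\rho u-\mu v)\big]=0 .$$
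Adding this to (3), we obtain
$$\iint Q(\rho,u;\mu,v)\le0.\tag{5}$$

### B. The Critical Peak Density

Write $\bar Q(\rho,u)=Q(\rho,u;\bar\rho,\bar u)$ and $R_*=R_*(\bar\rho)$.

**Lemma IV.2.** *(i) If $\bar\rho<4/5$, then $\bar Q\ge0$ for $0\le\rho\le R_*$ and $0\le u\le1$. Equality requires $(\rho,u)=(\bar\rho,\bar u)$ or $\rho=R_*$.*

*(ii) If $R>R_*$, then $\bar Q(\rho',u')=0$ for some $\rho'\in(\bar\rho,R)$ and $u'\in(0,\bar u)$.*

*Proof.* Regard (4) as a quadratic form in $(w,r)$ with coefficients depending on $\rho$. Its discriminant is
$$\Delta(\rho)=\rho^2-2\bar u(\rho+\bar\rho).$$
This is negative on $[0,R_0)$ and positive beyond $R_0=\bar u+\sqrt{1-\bar\rho^2}$. We have $\Delta(\bar\rho)=\bar\rho(5\bar\rho-4)$ and $\Delta(2\bar\rho)=2\bar\rho(5\bar\rho-3)$. Thus $R_0-\bar\rho$ has the sign of $\frac45-\bar\rho$, and $R_0-2\bar\rho$ has the sign of $\frac35-\bar\rho$. Also,
$$\bar Q(\rho,0)=\tfrac12\bar u\big[\bar\rho(1+\bar\rho)-(3\bar\rho-1)\rho\big].\tag{6}$$

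(i) The form is positive definite for $\rho<R_0$ and semidefinite at $R_0$. This settles $\bar\rho\ge3/5$, where $R_*=R_0$. If $\bar\rho<3/5$ and $\rho\ge R_0$, then $\rho>2\bar\rho$, so for $u\ge0$,
$$\partial_u\bar Q\ge\rho r-\bar u(\rho+\bar\rho)\ge\rho r-\tfrac12\rho^2>0 .$$
Hence $\bar Q\ge\bar Q(\rho,0)$, and (6) finishes the proof.

(ii) Take $\rho'\in(R_*,R)$ close to $R_*$. Since $\bar Q(\rho',\bar u)>0$, it suffices to find $u\in[0,\bar u)$ with $\bar Q(\rho',u)<0$. For $\bar\rho\le3/5$, take $u=0$ and use (6).

For $\bar\rho>3/5$ we have $\Delta(\rho')>0$, so $\bar Q<0$ at $w=-\rho'r/(\rho'+\bar\rho)$. This $w$ exceeds $-\bar u$ provided that $\rho r<\bar u(\rho+\bar\rho)$ at $\rho=R_*$. That inequality is clear when $R_*=\bar\rho$. When $R_*=R_0<2\bar\rho$, it reads $\rho r<\rho^2/2$, which also holds. ∎

If $\bar\rho<R<R_*$, there is therefore $c_0>0$ such that
$$Q(\rho,u;a,b)\ge c_0(r^2+w^2)\quad\text{on }[0,R]\times[0,1]\tag{7}$$
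for all $(a,b)$ near $(\bar\rho,\bar u)$. Indeed, for $(\rho,u)$ near the uniform state the form (4) is uniformly positive definite. On the remaining compact set, (7) follows from Lemma IV.2(i) and continuity.

### C. Uniqueness and Stability

*Uniqueness in Theorem III.1(a).* Apply (5) with the uniform flow as $(\mu,v)$. By Lemma IV.2(i), almost every point has $(\rho,u)=(\bar\rho,\bar u)$ or $\rho=R_*>\bar\rho$. Conservation of mass excludes the second case. ∎

For perturbed data we need one small solution to compare with. It is constructed in the Appendix.

**Proposition IV.3.** *Let $\bar\rho<4/5$. There are $\delta,C>0$, independent of $T$, such that for $\|\rho_0-\bar\rho\|\le\delta$ some Lipschitz solution $(\mu,v,V)$ satisfies (2) and*
$$\sup_t\big(\|\mu-\bar\rho\|+\|v-\bar u\|\big)\le C\|\rho_0-\bar\rho\| .$$

*Stability in Theorem III.1(b).* Let $R<R_*$. For small data, this solution has $\mu\le R$ and stays in the neighborhood where (7) holds. By (5) and (7), every equilibrium with $\rho\le R$ coincides with it. ∎

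When $\bar\rho<1/3$, the same proof needs no cap. For $\rho\le2$ we use (7). For $\rho>2$ and $(a,b)$ near $(\bar\rho,\bar u)$, we have $r>b>2a$, and so
$$Q=aw^2+r\big(ur+aw+\tfrac12w^2\big)\ge r\big[\tfrac12u^2+au+b(\tfrac12b-a)\big]>0.\tag{8}$$

### D. Relaxation of Large Perturbations

*Proof of Theorem III.1(c).* Fix $t_0$ and put
$$r^0=\rho(\cdot,t_0)-\bar\rho,\qquad d(x)=\frac1{\bar\rho}\int_0^xr^0,\qquad T_0=\frac L{\min\{\bar\rho,\bar u\}} .$$
The function $d$ is periodic. It satisfies $|d|\le L$ and $|d|\le\bar\rho^{-1}L^{1/2}\|r^0\|_{L^2}$.

We build a deviation by displacement interpolation [16]. It agrees with the equilibrium until $t_0$. Afterwards, the car located at $x$ at time $t_0$ follows
$$x+\bar u(t-t_0)+\theta d(x),\qquad\theta=\min\{1,(t-t_0)/T_0\}.$$
Its speed lies in $[0,1]$ by the choice of $T_0$. Call the resulting flow $(\mu,v)$.

For $\theta<1$, the Jacobian is $J=1+\theta r^0/\bar\rho\ge1-\theta$. At the image of $x$, the density $\mu=\rho(x,t_0)/J$ lies between $\rho(x,t_0)$ and $\bar\rho$, and $\mu-\bar\rho=(1-\theta)r^0/J$. At each such time, therefore,
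$$\|\mu-\bar\rho\|_{L^2}\le\|r^0\|_{L^2},\qquad\|\mu v-\bar\rho\bar u\|_{L^2}\le C\|r^0\|_{L^2}.$$
Both left sides vanish for $t>t_0+T_0$.

With $r=\rho-\bar\rho$ and $w=u-\bar u$, inequality (3) and conservation of mass give
$$\int_{t_0}^T\!\!\int_0^L\bar Q\le\int_{t_0}^T\!\!\int_0^L\Big[(r+w)(\mu v-\bar\rho\bar u)-\tfrac12(u^2-\bar u^2)(\mu-\bar\rho)\Big].$$
Let $E(t_0)$ be the left side of the estimate in (c). By (7) and the Cauchy–Schwarz inequality,
$$E(t_0)\le CL\|\rho(\cdot,t_0)-\bar\rho\|_{L^2}^2 .$$
This bounds $E(0)$ and shows that $E\le-CLE'$ almost everywhere. Grönwall's inequality gives the claim. ∎

## V. Dense Traffic: Construction of Phantom Jams

### A. Two-State Waves

Let $N$ be the cumulative vehicle count, so that $N_x=\rho$ and $N_t=-\rho u$. For $\Psi=(N,V)$, the continuity equation and (2) together say
$$\nabla_{x,t}\Psi=K(\rho,u):=\begin{pmatrix}\rho&-\rho u\\1-\rho-u&u^2/2\end{pmatrix}.\tag{9}$$
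Thus a Lipschitz map $\Psi$ gives a Lipschitz solution if:

- it satisfies (9) almost everywhere, with $\rho\ge0$ and $0\le u\le1$;
- $\Psi-(\bar\rho x,0)$ is $L$-periodic in $x$;
- $N_x(\cdot,0)=\rho_0$ and $V(\cdot,T)=0$.

Note that $Q=-\det\big(K(\rho,u)-K(a,b)\big)$. So $Q$ vanishes at pairs of states that can meet along a shock.

For $a,b\in\mathbb R$, $0<j<2$ and $\sigma>0$, let
$$A(a,b,j,\sigma)=\begin{pmatrix}a&j\sigma-ab\\1-a-b&(b^2+j^2\sigma)/2\end{pmatrix}.$$
The first column determines $a$ and $b$, and the second then determines $j\sigma$ and $j^2\sigma$. Hence these parameters are continuous coordinates on an open set of $2\times2$ matrices. Define
$$\Sigma=\frac{b+ja}{j-j^2/2},\qquad\rho_{1,2}=\frac\Sigma2\mp\sqrt{\Big(\frac\Sigma2-a\Big)^2+\sigma},\qquad u_i=b-j(\rho_i-a).$$
Then $\rho_1<a<\rho_2$. Set $K_i(A)=K(\rho_i,u_i)$ and
$$\lambda=\frac{a-\rho_1}{\rho_2-\rho_1},\qquad s=-\tfrac12j^2\Sigma,\qquad e=(\rho_2-\rho_1)\binom1{j-1}.$$

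**Lemma V.1.** *We have $A=(1-\lambda)K_1+\lambda K_2$ and $K_2-K_1=e\otimes(1,-s)$.*

*Proof.* With weights $1-\lambda$ and $\lambda$, the values $\rho_i$ have mean $a$ and variance $(a-\rho_1)(\rho_2-a)=\sigma$. So $u_i$, $\rho_iu_i$ and $u_i^2$ have means $b$, $ab-j\sigma$ and $b^2+j^2\sigma$. This is the first identity.

Let $[\cdot]$ denote the jump from state 1 to state 2. Then $[1-\rho-u]=(j-1)[\rho]$. Since $\rho_1+\rho_2=\Sigma$,
$$[\rho u]=(b+ja-j\Sigma)[\rho]=s[\rho],$$
$$[u^2/2]=-j\big(b+ja-\tfrac12j\Sigma\big)[\rho]=-s(j-1)[\rho].$$
This is the second identity. ∎

Let $\mathcal U$ be the set of these matrices for which $0<\rho_1<\rho_2<R$ and $0<u_2<u_1<1$. It is bounded and *open*.

**Lemma V.2.** *If $R>R_*$, there is $j\in(0,2)$ such that $A(\bar\rho,\bar u,j,\sigma)\in\mathcal U$ for all small $\sigma>0$.*

*Proof.* Take $(\rho',u')$ from Lemma IV.2(ii) and put $j=(\bar u-u')/(\rho'-\bar\rho)>0$. The equation $\bar Q(\rho',u')=0$ becomes
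$$(\rho'+\bar\rho)(j-j^2/2)=\bar u+j\bar\rho .$$
Hence $j<2$ and $\Sigma=\rho'+\bar\rho$. As $\sigma\to0$, the two states tend to $(\bar\rho,\bar u)$ and $(\rho',u')$. These limits satisfy the required strict inequalities. ∎

### B. Creating and Dissolving a Jam

A two-state wave has neither a uniform initial density nor a constant terminal cost. The next lemma lets us meet both conditions exactly.

**Lemma V.3.** *Let $\mathcal O\subset\mathcal U$ be open, let $D\subset\mathbb R^2$ be bounded and open, and let $\Psi_0$ be affine with gradient $A\in\mathcal O$. There is a Lipschitz map $\Psi$ that equals $\Psi_0$ outside $D$ and is affine on countably many disjoint open triangles filling $D$ up to a null set. On each triangle its gradient is $K_i(B)$ for some $B\in\mathcal O$ and $i\in\{1,2\}$. Its Lipschitz constant is bounded in terms of $R$ alone.*

*Proof.* Put $\xi=x-st$. For small $\eta>0$, consider
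$$h=\max\big\{0,\ \min\{1+(1-\lambda)\xi,\ 1-\lambda\xi,\ 1-\eta|t|\}\big\}.$$
This is a pyramid over a parallelogram. By Lemma V.1, $A+e\otimes\nabla h$ equals $K_2(A)$ and $K_1(A)$ on two opposite faces. These faces cover exactly half of the base. On the other two faces it equals $A\pm\eta\,e\otimes(0,1)$, which lies in $\mathcal O$.

By Vitali's covering theorem, disjoint translated and dilated copies of the parallelogram fill almost all of $D$. On each copy, add the corresponding rescaling of $eh$ to $\Psi_0$, keeping the gradients of $h$ unchanged. Half of $D$ now has gradients of the required kind. The other half consists of triangles on which the map is affine with gradient in $\mathcal O$.

Repeat the construction on those triangles. After $n$ steps, the unfinished area is $2^{-n}|D|$, and finished triangles are never changed. All gradients lie in the bounded set $\overline{\mathcal U}$. The maps are therefore uniformly Lipschitz and converge uniformly to the required $\Psi$. ∎

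### C. Non-Uniqueness and Instability

*Non-uniqueness in Theorem III.1(a).* Take $A=A(\bar\rho,\bar u,j,\sigma)\in\mathcal U$ and a small ball $\mathcal O$ around it, with closure in $\mathcal U$. The affine map
$$\Psi_0(x,t)=\Big(\bar\rho x-(\bar\rho\bar u-j\sigma)t,\ \ \tfrac12(\bar u^2+j^2\sigma)(t-T)\Big)$$
has gradient $A$ and satisfies the initial, terminal and periodicity conditions. Apply Lemma V.3 on $(0,L)\times(0,T)$ and extend $\Psi-\Psi_0$ periodically.

This gives a Lipschitz solution with $\inf\rho>0$ and $\rho\le R$. Since $\Psi=\Psi_0$ at $t=0$ and $t=T$,
$$\frac1{LT}\iint\rho u=\bar\rho\bar u-j\sigma,\qquad V(x,0)=-\tfrac12(\bar u^2+j^2\sigma)T.\tag{10}$$
Different values of $\sigma$ give different solutions. ∎

*Instability in Theorem III.1(b).* For $R>R_*$, part (a) gives a non-uniform equilibrium with zero initial perturbation.

For $R=R_*$ we have $1/3<\bar\rho<4/5$. If $\tilde\rho$ is slightly larger than $\bar\rho$, then $R_*(\tilde\rho)<R$. So a non-uniform equilibrium with $\rho\le R$ starts from $\rho_0\equiv\tilde\rho$. By the uniqueness in (a), its essential maximum exceeds $R_*(\tilde\rho)$. As $\tilde\rho\downarrow\bar\rho$, this level tends to $R>\bar\rho$, which rules out stability. ∎

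*Proof of Corollary III.2.* The last two assertions follow from Theorem III.1(b) and the formula for $R_*$. With no cap, stability for $\bar\rho<1/3$ was proved using (8), and instability for $\bar\rho>1/3$ follows from Theorem III.1(a). At $\bar\rho=1/3$, the preceding argument applies because $R_*(\tilde\rho)\to\infty$ as $\tilde\rho\downarrow1/3$. ∎

### D. A Single Persistent Jam

*Proof of Theorem III.3.* Keep $A$, $\mathcal O$ and $\Psi_0$ as above, and choose $\eta>0$ with $A\pm\eta\,e\otimes(0,1)\in\mathcal O$. Let $Z$ be an $L$-periodic sawtooth with minimum $0$, with slope $1-\lambda$ on an arc of length $\lambda L$ and slope $-\lambda$ elsewhere. Then $Z\le L/4$. For $L\le t\le T$, set
$$\Psi_1=\Psi_0+e\min\{Z(x-st),\ \eta(t-L),\ \eta(T-t)\}.$$
This map is piecewise affine, with gradients in $\{K_1(A),K_2(A)\}\cup\mathcal O$. With $C=1+1/(4\eta)$, it is the required traveling wave for $CL<t<T-CL$.

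It remains to attach the initial data. Let $n_0(x)=\int_0^x(\rho_0-\bar\rho)$. For $\ell=L,L/2,L/4,\dots$, cut the strip $\ell/2\le t\le\ell$ into rectangles along the lines $x\in\ell\mathbb Z$. Split each rectangle into three triangles meeting at the midpoint of its lower side. Let $n$ be the piecewise affine function with value $n_0(x)$ at each vertex $(x,t)$.

Then $n$ is continuous and periodic, $|n_x|,|n_t|\le\delta$, $n(\cdot,L)=0$ and $n(\cdot,0)=n_0$. Set $\Psi_1=\Psi_0+(n,0)$ for $t\le L$. For small $\delta$, its gradients there lie in $\mathcal O$. Finally, apply Lemma V.3 to every piece of $\Psi_1$ in one period whose gradient lies in $\mathcal O$, and extend periodically. ∎

For example, $\bar\rho=3/4$, $j=1/2$ and $\sigma=5/576$ give
$$(\rho_1,u_1)=\big(\tfrac{17}{24},\tfrac{13}{48}\big),\qquad(\rho_2,u_2)=\big(\tfrac{23}{24},\tfrac7{48}\big),\qquad s=-\tfrac5{24}.$$
The jam covers one sixth of the ring. With the free flow speed of 30 m/s used in [1], it moves upstream at 6.25 m/s.

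## VI. Dense Traffic: Cost and Throughput

*Proof of Theorem III.4(a).* Inequality (3) can be rewritten as
$$\iint\rho f(u,\rho)+\frac12\iint\mu(u-v)^2\le\iint\mu f(v,\rho).$$
Take $(\mu,v)=(\bar\rho,\bar u)$. Since $f$ is affine in $\rho$ and mass is conserved, the right side is the total cost of the uniform flow. The equilibrium is therefore strictly cheaper unless $u=\bar u$ almost everywhere. In that case the continuity equation gives $\rho\equiv\bar\rho$. ∎

*Proof of Theorem III.4(b).* Put $j=2-\sqrt2$ and $\kappa=\bar\rho-1/\sqrt2>0$, so that $q_*=\bar\rho\bar u-2j\kappa\bar u$. Define
$$\rho_-=\bar\rho-2\kappa=\sqrt2-\bar\rho,\qquad u_-=\bar u+2j\kappa=\tfrac12j^2(1+\bar\rho).$$

*Attainment.* For $A(\bar\rho,\bar u,j,\sigma)$ we find $\Sigma=1+\rho_-$. If $0<\sigma<2\kappa\bar u$, then
$$\rho_-<\rho_1<\rho_2<1,\qquad(1-j)\bar u<u_2<u_1<u_-<1 .$$
So this matrix lies in $\mathcal U$ for $R=1$. Formula (10) gives every throughput in $(q_*,\bar\rho\bar u)$, each with $V(x,0)<-\frac12\bar u^2T$.

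*Lower bound.* Consider
$$G=\tfrac12(\rho+\bar\rho)(u-u_-)^2+(\rho+j\kappa)(\rho-\rho_-)(u-u_-)+u_-(\rho-\rho_-)^2 .$$
As a quadratic form in $(u-u_-,\rho-\rho_-)$, it has discriminant
$$(\rho+j\kappa)^2-2u_-(\rho+\bar\rho)=-(1-\rho)\big[2(\sqrt2-1)(1+\bar\rho)-(1-\rho)\big].$$
Since $2(\sqrt2-1)(1+\bar\rho)>\sqrt2$, we get $G\ge0$ for $0\le\rho\le1$.

Now use as a deviation the constant density $\bar\rho$ moving at the speed
$$\alpha=u_-+j\kappa\rho_-/\bar\rho .$$
This is admissible because $0<\alpha<j^2+j\kappa<1$. By (3), $\iint P\le0$, where
$$P=\tfrac12(\rho+\bar\rho)u^2+(\rho^2-\rho-\alpha\bar\rho)u+\alpha\bar\rho(1-\rho).$$
In $P+\sqrt2\kappa\rho u-G$, all terms containing $u$ or $\rho^2$ cancel. This expression is thus an affine function $g(\rho)$.

At $(\bar\rho,\bar u)$ we have $P=0$ and $G=2\sqrt2j\kappa^2\bar u$. Hence $g(\bar\rho)=\sqrt2\kappa q_*$. By conservation of mass,
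$$\sqrt2\kappa\iint\rho u=\iint(G-P)+LT\,g(\bar\rho)\ge\sqrt2\kappa\,LT\,q_* .\qquad∎$$

The source of this conflict is the safety term. It charges a car $\int\rho u\,dt=\int\rho\,dx$, which is a toll per unit distance. A car can slow down while the jam moves backward past it and cover more of its distance in the lighter traffic outside. When all cars do so, they sustain the jam.

## VII. Conclusion

This paper determines when the pure AV game of [1] admits phantom jams. Among equilibria that respect the jam density, the uniform flow is nonlinearly stable exactly below density $1/\sqrt2$. Above it, jams can form without any disturbance. The jams constructed here lower every AV's cost while reducing throughput, and the largest possible reduction is explicit.

These equilibria use countably many shocks while the jam forms and dissolves. We have not shown that finitely many shocks suffice. Nor do we claim that noise or a learning process would select them.

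## Appendix

*Proof of Proposition II.1.* A Lipschitz solution satisfies, almost everywhere,
$$V_t+vV_x+f(v,\rho)\ge0\quad\text{for all }v\in[0,1],\tag{11}$$
with equality at $v=u$. Flows are bounded, so $V$ is an admissible test function. It gives $\iint\mu(V_t+vV_x)=-\int\rho_0V(\cdot,0)$ for every flow. Hence $(\rho,u)$ is an equilibrium.

Let $V^\epsilon$ and $\rho^\epsilon$ be the averages over $[x-\epsilon,x+\epsilon]$. Because $f$ is affine in $\rho$, they satisfy (11) for almost every $t$ and all $x$. The function $V_x^\epsilon$ is continuous and $V_t^\epsilon$ is uniformly Lipschitz in $x$, so the chain rule holds along $\gamma$. Therefore
$$\int_0^Tf\big(\dot\gamma,\rho^\epsilon(\gamma,t)\big)dt\ge V^\epsilon(\gamma(0),0).$$
Since $\dot\gamma\ge0$, the reverse Fatou lemma gives the stated inequality.

If $\inf\rho>0$, the map $(x,t)\mapsto(N,t)$ is bi-Lipschitz and preserves null sets. The car paths are the level curves of $N$. On almost every such curve, for almost every $t$, we have $\dot\gamma=u$, $\hat\rho=\rho$ and $\frac d{dt}V(\gamma,t)=-f(u,\rho)$. Integration gives equality. ∎

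*Proof of Proposition IV.3.* We use a Wiener algebra argument, as in [6]. Put $X=(r,p)=(\mu-\bar\rho,V_x)$. In the frame moving at speed $\bar u$, the equations become $X_t=(MX+F(X))_x$, where
$$M=\begin{pmatrix}\bar\rho&\bar\rho\\-\bar u&0\end{pmatrix},\qquad F(X)=\binom{r(r+p)}{(r+p)^2/2}.$$
The boundary conditions are $r(\cdot,0)=\rho_0-\bar\rho$ and $p(\cdot,T)=0$. The eigenvalues of $M$ are
$$c_\pm=\tfrac12\bar\rho\mp i\omega,\qquad\omega=\tfrac12\sqrt{\bar\rho(4-5\bar\rho)}>0,$$
with eigenvectors $(-c_\pm/\bar u,1)$.

First regard $F$ as given. At a frequency $k>0$, the eigencomponents of the solution are
$$X_-(t)=e^{ikc_-t}z_-+ik\int_0^te^{ikc_-(t-\tau)}F_-(\tau)\,d\tau,$$
$$X_+(t)=e^{ikc_+(t-T)}z_+-ik\int_t^Te^{ikc_+(t-\tau)}F_+(\tau)\,d\tau .$$
The integral terms are bounded by $\omega^{-1}\sup_t|F_\pm|$. The boundary conditions form a linear system for $(z_-,z_+)$ with matrix
$$\begin{pmatrix}c_-&c_+e^{-ikc_+T}\\e^{ikc_-T}&1\end{pmatrix}.$$
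Its entries are bounded. Its determinant $c_--c_+e^{-2k\omega T}$ has imaginary part at least $\omega$. So its inverse is bounded uniformly in $k$ and $T$.

Negative frequencies follow by conjugation, and the zero mode is constant. In the norm $\|X\|_*=\sum_k\sup_t|\hat X_k(t)|$, we obtain
$$\|X\|_*\le C\big(\|\rho_0-\bar\rho\|+\|F\|_*\big).$$
This is an algebra norm and $F(X)$ is quadratic. For small data, the contraction principle gives a continuous solution with $\|X\|_*\le2C\|\rho_0-\bar\rho\|$.

Then $\mu=\bar\rho+r>0$ and $v=\bar u-r-p\in(0,1)$. In the road frame, $V=-\frac12\int_t^Tv^2\,d\tau$ satisfies $V_x=p$, and hence (2). ∎
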